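# Limits of Universality for Products of Gaussian Matrices: a Sharp Threshold for Two Antisymmetric Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Burda, Janik and Waclaw found that the limiting eigenvalue density of a product of independent Gaussian matrices does not depend on the symmetry of the factors. We show that this can fail when the variances of the entries are unequal, even if they are uniformly small and sum exactly to one in every row and column. For any diverging bandwidth $o(\sqrt N)$ we construct two independent antisymmetric Gaussian $N\times N$ band matrices of this kind whose product has $N-o(N)$ zero eigenvalues, although all planar diagrams keep their usual values. The scale is sharp. For two antisymmetric Gaussian factors, the product law holds for all such variance profiles with entries at most $s_N$ if and only if $s_N\sqrt N\to0$. For Gaussian elliptic factors none of which is real antisymmetric, $s_N\to0$ suffices. If entries of a factor may be repeated in pairs, a similar collapse occurs for any number of factors.

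## I. Introduction

Since the work of Wigner, much of the appeal of random matrices has come from limit laws that ignore the details of the ensemble. A striking example was found by Burda, Janik and Waclaw [1]. For a product $X=X_1\cdots X_M$ of $M\ge2$ independent Gaussian matrices with centered entries of variance $1/N$, they obtained the limiting eigenvalue density

$$
\rho(z)=\begin{cases}\dfrac1{M\pi}|z|^{-2+2/M}&\text{for }|z|\le1,\\[4pt]0&\text{for }|z|>1.\end{cases}\tag{1}
$$

The spectrum of a single factor depends on the correlation $\tau\in[-1,1]$ between its entries $ij$ and $ji$, but the density (1) does not. The planar diagrams of [1] give the same answer for Hermitian, isotropic, real symmetric and real antisymmetric factors. The authors conjectured that (1) extends to matrices satisfying the Pastur–Lindeberg condition.

For equal variances, (1) was proved for independent entries in [2,3] and for elliptic factors in [4,5]. Reference [4] also covers two real symmetric Wigner matrices. The classical laws, however, do not need equal variances. Suppose only that the variances sum to one in each row and column, and that the largest of them, $s$, tends to zero. Independent Hermitian Gaussian matrices then still converge to free semicircular elements [6]. Han and Song [7] recently proved the circular law in this setting, and the elliptic law for $|\tau|<1$, for entry laws that include the Gaussian one. Outliers of products of elliptic band matrices were studied in [8]. One would therefore expect (1) to hold whenever $s\to0$.

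In this paper we show that it does not, and we find the exact threshold in the class where we observe the failure. A *profile* is a symmetric nonnegative $N\times N$ matrix of variances with zero diagonal and unit row sums. Each factor has its own profile, and $s$ is the largest entry among them. We say that *the product law holds* if the empirical eigenvalue distribution of $X$ converges weakly, in probability, to (1).

**Theorem 1.** *Let $n\ge2$, $1\le k\le n$ and $N\ge4kn$. There are two profiles with $s\le1/(n-1)$, supported in the band $|i-j|<4n$, with the following property. For all antisymmetric matrices $X_1,X_2$ supported on these profiles, zero is an eigenvalue of $X_1X_2$ of algebraic multiplicity at least*

$$
k\left(\frac Nn-2k-3\right).\tag{2}
$$

For $k=n=o(\sqrt N)$ the bound is $N-o(N)$, so the eigenvalue distribution collapses to the origin. For $n\sim a\sqrt N$ with any fixed $a>1/2$, the choice $k=\lfloor N/4n\rfloor$ gives an atom of mass at least $1/(8a^2)-o(1)$. Thus (1) can fail at the scale $s\asymp N^{-1/2}$, however small the constant. Below this scale it cannot.

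**Theorem 2.** *Let $X_1,X_2$ be independent real antisymmetric matrices with independent centered Gaussian entries above the diagonal and arbitrary profiles. If $s\sqrt N\to0$, the product law holds.*

These two theorems are our main result. The law holds for all such pairs with $s\le s_N$ if and only if $s_N\sqrt N\to0$.

With Gaussian entries and $n\to\infty$, the matrices $iX_1$ and $iX_2$ of Theorem 1 are Hermitian and satisfy the Pastur–Lindeberg condition, because

$$
\frac1N\sum_{ij}\big\langle|X_{\mu,ij}|^2\,\mathbf 1_{|X_{\mu,ij}|>\epsilon}\big\rangle\le\frac{3s}{\epsilon^2}\to0 .
$$

They obey the semicircle law and are asymptotically free, in the strong sense if $n\gg\log^3N$ [6, Theorem 2.10]. The conjecture of [1] is therefore false if it is read as allowing unequal variances with unit row sums. Our example does not contradict its version with equal variances.

The closest negative result we know is in [7, Remark 1.7]. There the circular law fails with $s<N^{-\alpha}$, for any $\alpha<1/3$, for entries that vanish with positive probability. By the main theorem of [7], independent Gaussian entries admit no such example. Our mechanism is a parity constraint, which applies to every realization of the entries.

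Our second aim is to locate the source of the failure. The elliptic ensembles in the next statement are defined in Sec. II A.

**Theorem 3.** *Fix $M\ge2$ and $\tau_1,\dots,\tau_M\in[-1,1]$. Let the factors be independent real or complex Gaussian elliptic matrices with arbitrary profiles, none of them real with $\tau_\mu=-1$. If $s\to0$, the product law holds.*

For $\tau_1=\dots=\tau_M=0$ this follows from [7] by linearization, and we include the extension for comparison. On the profiles of Theorem 1 with $k=n\to\infty$ and $n=o(\sqrt N)$, two real factors with a common $\tau$ give (1) for every $\tau\in(-1,1]$, and a point mass for $\tau=-1$. In Sec. V B we also show that a collapse is possible for every $M$ once entries may be repeated.

Theorems 2 and 3 use the second-moment strategy of [7], which we adapt in Sec. II. For independent entries, that strategy leads to a permanent, for which a general lower bound is known. For two antisymmetric factors it leads to hafnians, and Theorem 1 shows that the corresponding bound is false. The main work, in Sec. IV, is to recover the bound when $s\sqrt N\to0$.

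## II. Generalities

### A. The ensembles

An elliptic matrix with profile $S$ has entries $\sqrt{S_{ij}}\,x_{ij}$. The pairs $(x_{ij},x_{ji})$, $i<j$, are independent, and

$$
x_{ji}=\tau\,\bar x_{ij}+\sqrt{1-\tau^2}\;x'_{ij}.
$$

Here $x_{ij}$ and $x'_{ij}$ are independent standard Gaussians, both real or both complex. The real ensembles with $\tau=1$ and $\tau=-1$ consist of symmetric and antisymmetric matrices, respectively.

The factor $X_\mu$ has profile $S_\mu$ and parameter $\tau_\mu$. Brackets $\langle\cdot\rangle$ denote the Gaussian average, and $c,C$ are positive absolute constants. Throughout this section $M\ge2$ is fixed, $s\to0$, and antisymmetric factors are allowed.

### B. Linearization

As in [1], let $Y$ be the block matrix of size $D=MN$ whose block $(\mu,\mu+1)$ is $X_\mu$, with indices modulo $M$, and whose other blocks vanish. Then $\det(w-Y)=\det(w^M-X)$. The density (1) is the image of the uniform law on the unit disc under $w\mapsto w^M$, so it suffices to prove the circular law for $Y$. Put

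$$
L(w)=\log|\det(w-Y)|^2,\qquad
U(w)=\begin{cases}|w|^2-1&\text{for }|w|\le1,\\ \log|w|^2&\text{for }|w|>1.\end{cases}
$$

We have $\langle\operatorname{Tr}YY^\dagger\rangle=D$. By the replacement principle [9, Theorem 2.1], the circular law follows if $L(w)/D\to U(w)$ in probability for almost every $w$.

### C. Planar diagrams and an upper bound

Apply the Wick theorem to the trace of a word of length $2m$ in $Y$ and $Y^\dagger$. Fix the block indices and a pairing, and decide for each pair whether its two entries occupy equal or mirror positions. The remaining free indices are the vertices of a connected multigraph with $m$ edges. Each edge carries a factor $S_{\mu,ij}$ and a constant of modulus at most one.

The product of the variances sums to $N$ if the graph is a tree. Otherwise it sums to at most $Ns$, as one sees by bounding the edges outside a spanning tree by $s$. Trees correspond to planar pairings in which each edge is traversed once in each direction. They are evaluated by removing adjacent pairs, using

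$$
\langle YY^\dagger\rangle=\langle Y^\dagger Y\rangle=1,\qquad\langle YY\rangle=\langle Y^\dagger Y^\dagger\rangle=0 .
$$

Hence the mean normalized traces converge to those of a standard circular element.

It follows that the mean spectral distribution of $H=(w-Y)^\dagger(w-Y)$ converges, with all moments, to the compactly supported law $\nu_w$ of the circular case. This law satisfies $\int\log x\,d\nu_w(x)=U(w)$ [10].

For $\eta>0$ let $L_\eta=\operatorname{Tr}\log(H+\eta^2)$, so that $L_\eta\ge L$. As a function of $Y$ it is Lipschitz in the Hilbert–Schmidt norm, with constant $\sqrt D/\eta$. The matrix $Y$ is linear in a standard real Gaussian vector $g$, with $\|Y\|_{\rm HS}\le\sqrt{2s}\,|g|$. Gaussian concentration gives

$$
\log\langle e^{qL}\rangle\le q\langle L_\eta\rangle+q^2sD/\eta^2\qquad(q>0).
$$

Letting $N\to\infty$ and then $\eta\to0$, we obtain

$$
\limsup_{N\to\infty}\frac1D\log\langle e^{qL(w)}\rangle\le q\,U(w).\tag{3}
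$$

Taking $q=\eta=1$ and using concavity of the logarithm, we also get the uniform bound

$$
\frac1D\log\langle e^{L(w)}\rangle\le1+\log(2+|w|^2).\tag{4}
$$

### D. From a moment to the typical value

Fix $w\ne0$ and suppose that, for some $q>0$,

$$
\log\langle e^{qL(w)}\rangle\ge qD\,U(w)-o(D).\tag{5}
$$

We show, following the scheme of [7], that $L(w)/D\to U(w)$ in probability.

Divide $g$ into at most $D$ groups, where the group $(\mu,i)$ generates the pairs $(x_{ij},x_{ji})$, $j>i$, of $X_\mu$. A group enters only one row and one column of $Y$. With the other groups fixed, $\det(w-Y)$ is thus a polynomial of degree at most two in it. This polynomial is almost surely nonzero, since the determinant equals $w^D$ at $g=0$.

The Carbery–Wright inequality [11] states that a nonzero real polynomial $p$ of degree at most two in Gaussian variables satisfies

$$
\Pr\big(|p|\le\epsilon\langle p^2\rangle^{1/2}\big)\le C\sqrt\epsilon .
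$$

Apply it to the real or imaginary part of the determinant, whichever has the larger second moment, and use Markov's inequality for the upper tail. We find that $L$ minus its average over one group has conditional exponential tails, with absolute constants.

By Jensen's inequality, the martingale increments obtained by revealing the groups in turn have conditional moment generating functions at most $e^{C\lambda^2}$ for $|\lambda|\le c$. Consequently

$$
\Pr\big(|L-\langle L\rangle|\ge\epsilon D\big)\le2e^{-c\epsilon^2D}\qquad(0<\epsilon<1).\tag{6}
$$

On the other hand, (3), (5) and the Paley–Zygmund inequality give

$$
\Pr\Big(e^{qL}\ge\tfrac12\langle e^{qL}\rangle\Big)\ge\frac{\langle e^{qL}\rangle^2}{4\langle e^{2qL}\rangle}\ge e^{-o(D)} .
$$

This is compatible with (6) only if $\langle L\rangle\ge DU-o(D)$. The opposite inequality follows from (3) by Jensen's inequality, and (6) then gives the claim. To prove the product law it therefore suffices to check (5) for almost every $w$.

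### E. Permanents and circulations

The Schrijver–Gurvits inequality [12] states that for a nonnegative square matrix $K$, and any doubly stochastic matrix $x$ that vanishes wherever $K$ does,

$$
\log\operatorname{per}K\ge\sum_{ij}\Big[x_{ij}\log\frac{K_{ij}}{x_{ij}}+(1-x_{ij})\log(1-x_{ij})\Big].\tag{7}
$$

We regard a nonnegative matrix as a flow on a directed graph. Its *mass* is the sum of its entries. Its *divergence* at $i$ is the $i$-th row sum minus the $i$-th column sum. A *circulation* is a flow with zero divergence.

Let $\phi$ be an $m\times m$ flow with zero diagonal. Suppose that there is a circulation $\psi\le\phi$ (entrywise), with row sums $r_i\le1$ and mass at least $(1-\delta)m$. Then, for $0<t<1$,

$$
\log\operatorname{per}(t+\phi)\ge m\,\big(t-1-\omega_t(\delta)\big),\tag{8}
$$

where $\omega_t(\delta)\to\omega_t(0)=0$ as $\delta\to0$.

To see this, put $p=1-t$ and apply (7) with $x=p\psi+\operatorname{diag}(1-pr_i)$. Off the diagonal, use $\phi_{ij}/x_{ij}\ge1/p$ and $(1-x)\log(1-x)\ge-x$. Row $i$ then contributes at least $h(r_i)$, where

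$$
h(r)=pr\log r-pr+(1-pr)\log\frac t{1-pr}.
$$

This function is continuous on $[0,1]$, and $h(1)=t-1$. Since the average of $1-r_i$ is at most $\delta$, (8) follows.

## III. Product of two antisymmetric matrices

### A. The Pfaffian

Let $X_1,X_2$ be antisymmetric and put $z=-u^2$. The antisymmetric matrix

$$
\mathcal H=\begin{pmatrix}X_1&u\,\mathbb 1\\-u\,\mathbb 1&X_2\end{pmatrix}
$$

has determinant $\det(X_1X_2-z)$. Expanding its Pfaffian in $u$, we find

$$
\det(X_1X_2-z)=\Big(\sum_I\pm\,u^{N-|I|}\operatorname{Pf}X_1[I]\,\operatorname{Pf}X_2[I]\Big)^2 .\tag{9}
$$

The sum runs over subsets $I\subset\{1,\dots,N\}$ of even size, and $X_\mu[I]$ denotes a principal submatrix.

Draw a red edge $ij$ if $S_{1,ij}>0$ and a blue edge if $S_{2,ij}>0$. Call $I$ *admissible* if it has both a red and a blue perfect matching. Only admissible sets contribute to (9). Hence, if every admissible set misses at least $m$ vertices, zero is an eigenvalue of multiplicity at least $m$.

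### B. Collapse of the spectrum

We now prove Theorem 1. Write $N=2\ell n+kn+r$ with $n\le r<3n$. Then $2\ell>N/n-k-3\ge3k-3$, which implies $\ell\ge k$. Partition the vertices into

- sets $A_j$ and $B_j$ of size $n$, for $1\le j\le\ell$;
- sets $O_j$ of size $n$, for $1\le j\le k$;
- a set $R$ of size $r$.

For $j\le k$ mark a vertex $v_j\in A_j$ and put $A'_j=A_j\setminus\{v_j\}$. For $j>k$ put $A'_j=A_j$. Choose subsets $F_j\subset B_j$ of size $\min(j,k)$, and let $F_0=\emptyset$. The two graphs have the following components.

| Color | Complete graphs on | Complete bipartite graphs between |
|---|---|---|
| blue | each $O_j$, and $R$ | $A_j$ and $B_j$ |
| red | each $O_j\cup\{v_j\}$, and $F_\ell\cup R$ | $A'_j$ and $F_{j-1}\cup(B_j\setminus F_j)$ |

Every vertex lies in exactly one component of each color. The two sides of a red bipartite component have the same size, namely $n-1$ for $j\le k$ and $n$ for $j>k$. So every component is regular, of degree at least $n-1$.

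Give each edge a variance equal to the inverse degree of its component. This defines two profiles with $s\le1/(n-1)$. If the vertices are listed in the order $O_1,A_1,B_1,O_2,A_2,B_2,\dots,A_\ell,B_\ell,R$, every edge satisfies $|i-j|<4n$.

Let $I$ be admissible. The blue matching shows that $|I\cap O_j|$ is even. The red matching shows that $|I\cap(O_j\cup\{v_j\})|$ is even. Therefore $v_j\notin I$, and $I\cap A_j'=I\cap A_j$ for all $j$. The bipartite components now give

$$
|I\cap B_j|=|I\cap A_j|=|I\cap F_{j-1}|+|I\cap(B_j\setminus F_j)| .
$$

Thus $|I\cap F_j|=|I\cap F_{j-1}|$. Since $F_0$ is empty, $I$ avoids every $F_j$. It misses at least $|F_j|$ vertices of $B_j$ and equally many of $A_j$, so

$$
N-|I|\ge2\sum_{j=1}^\ell\min(j,k)\ge2k\ell-k^2\ge k\Big(\frac Nn-2k-3\Big).
$$

This completes the proof of Theorem 1.

The obstruction at $v_j$ is of the kind familiar from the theory of matchings and alternating cycles [13]. Each set $O_j$ costs $n$ vertices, and the chain turns it into order $N/n$ zero eigenvalues. There is room for order $N/n$ such sets, and $(N/n)^2$ is comparable to $N$ exactly when $n$ is comparable to $\sqrt N$.

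Section II C applies to this example whenever $n\to\infty$. Sending $N\to\infty$ first and removing the regulator $\eta$ afterwards, as in [1], still produces (1). Here that order of limits gives the wrong eigenvalue distribution.

## IV. Two antisymmetric matrices with $s\sqrt N\to0$

We turn to Theorem 2. The monomials inside the square in (9) are multilinear in independent centered variables, so they are orthogonal. Their second moments add up to products of hafnians, as in the Godsil–Gutman estimator [14].

A red and a blue perfect matching of $I$ together form a collection $\Gamma$ of vertex-disjoint cycles with alternating colors, where cycles of length two are allowed. Let $|\Gamma|$ be the number of its vertices and $S(\Gamma)$ the product of the variances on its edges. With $t=|z|=|w|^2$ we have

$$
\langle e^{L(w)/2}\rangle=\langle|\det(X_1X_2-z)|\rangle=Z(t):=\sum_\Gamma S(\Gamma)\,t^{N-|\Gamma|}.
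$$

We check (5) with $q=1/2$ and $D=2N$. For $t\ge1$ the empty collection suffices. For fixed $0<t<1$ we have to prove

$$
\log Z(t)\ge N(t-1)-o(N).\tag{10}
$$

### A. Random orientation

Attach independent uniform signs $\xi_i=\pm1$ to the vertices, and write $\mathbb E$ for the average over them. Define the flow

$$
\phi_{ij}=\begin{cases}2S_{1,ij}&\text{if }(\xi_i,\xi_j)=(+,-),\\2S_{2,ij}&\text{if }(\xi_i,\xi_j)=(-,+),\\0&\text{otherwise.}\end{cases}
$$

An alternating cycle of length $m$ becomes a directed cycle of $\phi$ for exactly two of the $2^m$ choices of its signs, and its weight is then multiplied by $2^m$. If $\#\Gamma$ denotes the number of cycles, it follows that

$$
\mathbb E\operatorname{per}(t+\phi)=\sum_\Gamma2^{\#\Gamma}S(\Gamma)\,t^{N-|\Gamma|}.
$$

To remove the factor $2^{\#\Gamma}$, fix an integer $b$ and call a cycle short if its length is at most $b$. At most $N/b$ cycles of $\Gamma$ are not short. The remaining power of two counts the subcollections $\Gamma_0\subset\Gamma$ of short cycles.

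For a given $\Gamma_0$, the sum of $S(\Gamma)t^{N-|\Gamma|}$ over $\Gamma\supset\Gamma_0$ is at most $S(\Gamma_0)t^{-|\Gamma_0|}Z(t)$. The alternating cycles of length $m$ have total weight at most $\operatorname{Tr}(S_1S_2)^{m/2}\le Ns$. Therefore

$$
\mathbb E\operatorname{per}(t+\phi)\le2^{N/b}\exp\big(Nsb\,t^{-b}\big)\,Z(t).
$$

Since $s\to0$ and $b$ is arbitrary,

$$
\log Z(t)\ge\log\mathbb E\operatorname{per}(t+\phi)-o(N).\tag{11}
$$

In view of (8), we need to show that $\phi$ contains a circulation of almost full mass.

### B. The energy of the divergence

If $\xi_i=+$, the $i$-th row and column sums of $\phi$ are $1-(S_1\xi)_i$ and $1-(S_2\xi)_i$. If $\xi_i=-$, they are $1+(S_2\xi)_i$ and $1+(S_1\xi)_i$. In both cases the divergence is given by the vector

$$
d=(S_2-S_1)\xi=\sum_j\xi_j\Delta_j ,
$$

where $\Delta_j$ is the $j$-th column of $S_2-S_1$. The coordinates of $\Delta_j$ sum to zero, its $j$-th coordinate vanishes, and $|\Delta_j|^2\le2s$.

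We shall cancel most of $d$ by an electrical current. Introduce the conductances

$$
y_{ij}=\tfrac12(\phi_{ij}+\phi_{ji})=(S_{1,ij}+S_{2,ij})\,\mathbf 1_{\xi_i\ne\xi_j}\le2s
$$

and the Laplacian $(\Lambda h)_i=\sum_jy_{ij}(h_i-h_j)$. Put

$$
G=(\Lambda+s)^{-1},\qquad f=Gd,\qquad Q=d\cdot Gd .
$$

With $E_j=\sum_iy_{ij}(f_i-f_j)^2$ we have $Q=\frac12\sum_jE_j+s|f|^2$. The key estimate is

$$
\mathbb E\,Q\le CNs.\tag{12}
$$

It requires no connectivity assumption on the profiles. The difficulty is that $G$ and $d$ depend on the same signs, and we separate them by deleting one vertex at a time.

Let $\Lambda_j$ be the Laplacian of the graph with $j$ deleted, and let $G_j=(\Lambda_j+s)^{-1}$. On the coordinates $i\ne j$, the equation $(\Lambda+s)f=d$ reads

$$
f=G_j(d-\xi_j\Delta_j)+\xi_jG_j\Delta_j-G_jJ_j,\qquad J_j(i)=y_{ij}(f_i-f_j).
$$

Insert this in the $j$-th term of $Q=\sum_j\xi_j\,\Delta_j\cdot f$. The vector $G_j(d-\xi_j\Delta_j)$ does not depend on $\xi_j$, so its contribution has mean zero.

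Put $a_j=\Delta_j\cdot G_j\Delta_j$. Since $J_j\cdot G_jJ_j\le|J_j|^2/s\le2E_j$, the Cauchy–Schwarz inequality gives

$$
\mathbb EQ\le\sum_j\mathbb E\big(a_j+\sqrt{2a_jE_j}\big)\le\sum_j\mathbb E\big(3a_j+\tfrac14E_j\big)\le3\sum_j\mathbb Ea_j+\tfrac12\mathbb EQ .
$$

Thus

$$
\mathbb EQ\le6\sum_j\mathbb Ea_j.\tag{13}
$$

Next we bound the $a_j$ in terms of the single matrix $G$. For $i\ne j$ let $b_j(i)=\Delta_j(i)\mathbf 1_{\xi_i\ne\xi_j}$. The two vectors obtained for $\xi_j=\pm1$ add up to $\Delta_j$, and $G_j$ does not depend on $\xi_j$. Hence

$$
\mathbb Ea_j\le4\,\mathbb E\,b_j\cdot G_jb_j .
$$

Extend $b_j$ to a vector with zero sum by setting $b_j(j)=\xi_jd_j/2$. If $h_j=0$, then

$$
h\cdot(\Lambda+s)h=h\cdot(\Lambda_j+s)h+\sum_iy_{ij}h_i^2\le3\,h\cdot(\Lambda_j+s)h .
$$

Restricting the supremum in $b_j\cdot Gb_j=\sup_h(b_j\cdot h)^2/\big(h\cdot(\Lambda+s)h\big)$ to such $h$, we get $b_j\cdot G_jb_j\le3\,b_j\cdot Gb_j$. With $T=\sum_jb_jb_j^{\mathsf T}$, this yields

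$$
\sum_j\mathbb Ea_j\le12\,\mathbb E\operatorname{Tr}GT.\tag{14}
$$

We have $|b_j(i)|\le y_{ij}$ for $i\ne j$, and $\sum_iy_{ij}\le2$. So, for every $h$,

$$
h\cdot Th=\sum_j\Big(\sum_ib_j(i)(h_i-h_j)\Big)^2\le4\,h\cdot\Lambda h .
$$

Now compute $\operatorname{Tr}GT$ in an eigenbasis of $\Lambda$. Each eigenvalue below $1/2$ contributes at most $4$, and there are at most $4\operatorname{Tr}(\Lambda-1)^2$ of them. The other eigenvalues together contribute at most $2\operatorname{Tr}T$. Hence

$$
\operatorname{Tr}GT\le16\operatorname{Tr}(\Lambda-1)^2+2\operatorname{Tr}T .
$$

Each diagonal entry of $\Lambda$ has mean one and variance at most $s$, and $\sum_{ij}y_{ij}^2\le4Ns$. This gives $\mathbb E\operatorname{Tr}(\Lambda-1)^2\le5Ns$. Also $\mathbb Ed_j^2=|\Delta_j|^2\le2s$, so $\mathbb E\operatorname{Tr}T\le3Ns$. Together with (13) and (14), these bounds prove (12).

### C. Extracting a circulation

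Fix $0<\epsilon<1/5$. Hoeffding's inequality gives $\Pr(|(S_\mu\xi)_i|>\epsilon)\le2e^{-\epsilon^2/2s}$. Since $s=o(N^{-1/2})$, a union bound and (12) show that for large $N$ the following two conditions hold together with probability at least $1/3$:

- all row sums of $\phi$ lie in $[1-\epsilon,1+\epsilon]$;
- $Q\le2CNs$.

We fix signs for which they hold.

Put $\theta_{ij}=(f_i-f_j)/2$. The matrix with entries $\phi_{ij}(1-\theta_{ij})$ has divergence $d-\Lambda f=sf$, whose $\ell^1$ norm is at most $\sqrt{NsQ}$. To keep the entries positive, let $\hat\theta_{ij}$ be the point of $[-\epsilon,\epsilon]$ nearest to $\theta_{ij}$, and set $\phi'_{ij}=\phi_{ij}(1-\hat\theta_{ij})$. The total change caused by the truncation is

$$
\sum_{ij}\phi_{ij}|\theta_{ij}-\hat\theta_{ij}|\le\frac1\epsilon\sum_{ij}\phi_{ij}\theta_{ij}^2\le\frac Q{2\epsilon}.
$$

The divergence of $\phi'$ therefore has $\ell^1$ norm at most $\sqrt{NsQ}+Q/\epsilon\le C_\epsilon Ns$.

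Subtract flows along directed cycles from $\phi'$, emptying at least one edge each time, until no directed cycle is left. This gives $\phi'=\psi'+\chi$, where $\psi'$ is a circulation and $\chi$ is an acyclic flow with the same divergence as $\phi'$.

Number the vertices so that $\chi_{ij}>0$ implies $i<j$. The flow of $\chi$ out of $\{1,\dots,m\}$ equals the sum of its divergences on that set, so it is at most $C_\epsilon Ns$. Summing over $m$, we find

$$
\sum_{i<j}(j-i)\,\chi_{ij}\le C_\epsilon N^2s .
$$

The edges with $j-i>\sqrt N$ thus carry mass at most $C_\epsilon N^{3/2}s$. There are at most $N^{3/2}$ other edges, and each carries at most $4s$. Hence

$$
\sum_{ij}\chi_{ij}\le(C_\epsilon+4)\,N\cdot s\sqrt N=o(N).\tag{15}
$$

This is the step that uses the full strength of the assumption $s\sqrt N\to0$.

The circulation $\psi=\psi'/(1+\epsilon)^2$ satisfies $\psi\le\phi$ and has row sums at most one. The mass of $\phi'$ is at least $(1-\epsilon)^2N$, so by (15) the mass of $\psi$ is at least $(1-5\epsilon)N$ for large $N$. Inequality (8) gives

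$$
\mathbb E\operatorname{per}(t+\phi)\ge\tfrac13\exp\big[N\big(t-1-\omega_t(5\epsilon)\big)\big].
$$

Inserting this in (11) and letting $\epsilon\to0$ proves (10). This completes the proof of Theorem 2.

## V. Products of other Gaussian matrices

### A. Elliptic ensembles

We now prove Theorem 3. Let $Y^{\rm c}$ be obtained from $Y$ by replacing the real Gaussian vector $g$ with a standard complex Gaussian vector $\zeta$. Its entries are jointly circular and have the same variances as those of $Y$. Its mirror entries satisfy $\langle x_{ij}\bar x_{ji}\rangle=\kappa_\mu$, where $\kappa_\mu=\tau_\mu$ for a real factor and $\kappa_\mu=0$ for a complex one. By assumption all $\kappa_\mu>-1$.

Fix $w\ne0$ and put $t=|w|^2$ and $Z_\kappa=\langle|\det(w-Y^{\rm c})|^2\rangle$. We first show that

$$
\log Z_\kappa\le\int_0^{2\pi}\frac{d\vartheta}{2\pi}\,\log\big\langle e^{L(we^{i\vartheta})}\big\rangle.\tag{16}
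$$

Write the determinant as a polynomial $p(g)$, and set $p_u(\zeta)=\langle p(\zeta+ug)\rangle_g$. The Segal–Bargmann map $p\mapsto p_1$ is an isometry between the real and complex Gaussian $L^2$ norms [15], because it sends Hermite polynomials to the corresponding monomials. Apply it to $g\mapsto p(ug)$ with $|u|=1$. Since $u\zeta$ has the same law as $\zeta$, we get $\langle|p(ug)|^2\rangle=\langle|p_u(\zeta)|^2\rangle$. The logarithm of the right-hand side is subharmonic in $u\in\mathbb C$ and equals $\log Z_\kappa$ at $u=0$. The mean value inequality gives (16).

We next compute $Z_\kappa$. A term $\Gamma$ in the expansion of $\det(w-Y^{\rm c})$ is specified by sets $I_1,\dots,I_M\subset\{1,\dots,N\}$ of equal size and bijections $\pi_\mu:I_\mu\to I_{\mu+1}$ without fixed points. It has $|\Gamma|=M|I_1|$ edges and sign $(-1)^{|I_1|}\operatorname{sgn}(\pi_M\cdots\pi_1)$. Give the edges $i\to\pi_\mu(i)$ the color $\mu$. The edges of each color form disjoint directed paths and cycles. Two terms are orthogonal unless their colored edges agree up to orientation.

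At a vertex $i$, the degree in color $\mu$ is $\mathbf 1_{I_\mu}(i)+\mathbf 1_{I_{\mu+1}}(i)$. The degrees determine which sets contain $i$, unless they all equal one. In that case $M$ is even and we call $i$ *alternating*: it lies either in all the odd-numbered sets or in all the even-numbered ones, and in no others.

Group the paths into classes by joining those that share an alternating endpoint. The orientation of one path determines that of its whole class. A class can be reversed exactly when all endpoints of its paths are alternating. We call such classes, and also the monochromatic cycles, *reversible components*.

Reversing a component preserves the sign. For a cycle this holds because a permutation and its inverse have the same sign. For a class, first short-circuit the interior vertices of its paths, replacing $a\to b\to c$ by $a\to c$ and $b\to b$. Each step changes the sign, and the number of steps is the same for both orientations. The paths now define bijections $\beta_1,\dots,\beta_M$ from the alternating vertices of one kind to those of the other. The two orientations contribute the permutations

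$$
\beta_M^{-1}\beta_{M-1}\cdots\beta_2^{-1}\beta_1\qquad\text{and}\qquad\beta_M\beta_{M-1}^{-1}\cdots\beta_2\beta_1^{-1},
$$

which have equal signs.

Let $S(\Gamma)$ be the product of the variances on the edges of $\Gamma$, and let $\kappa(K)$ be the product of the $\kappa_\mu$ over the edges of a component $K$. We have shown that

$$
Z_\kappa=\sum_\Gamma S(\Gamma)\,t^{D-|\Gamma|}\prod_{K\text{ reversible}}\big(1+\kappa(K)\big).\tag{17}
$$

Monochromatic cycles of length two also obey this formula, since $\langle|x_{ij}x_{ji}|^2\rangle=1+\kappa_\mu^2$.

Write $Z_0$ and $Z_1$ for the values of (17) when all $\kappa_\mu$ equal $0$ or $1$. Then $Z_0=\operatorname{per}(t+\mathcal S)$, where $\mathcal S$ is the doubly stochastic matrix of variances of $Y$. We have $Z_0\ge e^{DU(w)}$, by (8) with $\delta=0$ if $t<1$, and by the empty term otherwise. Applying (16), (3) and (4) to real symmetric factors with the same profiles gives $Z_1\le e^{DU(w)+o(D)}$.

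Choose $\Gamma$ with probability $S(\Gamma)t^{D-|\Gamma|}/Z_0$, and let $\bar m$ be the mean number of its reversible components. Jensen's inequality gives $2^{\bar m}\le Z_1/Z_0$, so $\bar m=o(D)$. Every factor in the product in (17) is at least $c_0=\min(1,1+\kappa_1,\dots,1+\kappa_M)>0$. Using Jensen's inequality again,

$$
Z_\kappa\ge c_0^{\bar m}Z_0\ge e^{DU(w)-o(D)}.
$$

By (16), the mean of $D^{-1}\log\langle e^L\rangle-U$ over any circle centered at the origin is at least $-o(1)$. By (3) and (4), the mean of its positive part tends to zero. This function therefore tends to zero in $L^1$ on each circle, and hence in measure on every disc.

Every subsequence thus has a further subsequence along which (5) holds, with $q=1$, for almost every $w$. The product law holds along that subsequence by Sec. II, and therefore along the whole sequence. This proves Theorem 3.

### B. Matrices with repeated entries

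If the entries of a factor may be correlated in other ways, the spectrum can collapse for every $M\ge2$. Let $N=\ell n+2n^3$ with $\ell,n\ge1$. We construct independent centered complex Gaussian factors with the following properties:

- $\langle X_\mu X_\mu^\dagger\rangle=\langle X_\mu^\dagger X_\mu\rangle=1$, and all variances are at most $1/n$;
- the entries are independent, except for disjoint pairs that are equal up to sign;
- $X_1\cdots X_M$ always has at least $\ell n$ zero eigenvalues.

It is easiest to describe $Y$, whose indices form $M$ layers of size $N$. Start with a chain of sets $V_1,\dots,V_{M\ell}$ of size $n$, with $V_j$ in layer $j$ modulo $M$. For $j<M\ell$, fill the block $(V_j,V_{j+1})$ with independent entries of variance $1/n$. So far the rows in $V_{M\ell}$ and the columns in $V_1$ are empty.

For each pair $(a,b)\in V_{M\ell}\times V_1$, take a new block-cyclic matrix $\mathcal R$ made of $M$ blocks of size $n$, with independent entries. All these entries have variance $1/n$, except for one entry $(p,q)$ from layer $M$ to layer $1$, which has variance $1/2n$. Insert two identical copies of $\mathcal R$ in $Y$, with marked indices $p,q$ and $p',q'$. Set

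$$
Y_{aq}=\gamma,\qquad Y_{aq'}=\gamma',\qquad Y_{pb}=\gamma',\qquad Y_{p'b}=-\gamma,
$$

where $\gamma,\gamma'$ are new independent Gaussians of variance $1/2n$.

The variances now sum to one in every row and column. The two occurrences of a repeated variable lie in the same factor, in different rows and different columns. So the factors are independent, and the first two properties hold.

Eliminate the copies of $\mathcal R$ from $\det(w-Y)$ by a Schur complement. They change the entry $(a,b)$ of the chain by

$$
\gamma\,[(w-\mathcal R)^{-1}]_{qp}\,\gamma'-\gamma'\,[(w-\mathcal R)^{-1}]_{qp}\,\gamma=0 .
$$

The chain itself is nilpotent, so $\det(w^M-X)=\det(w-Y)$ is divisible by $w^{M\ell n}$. This is the third property. For $n\to\infty$ with $n=o(N^{1/3})$, all but $o(N)$ eigenvalues of the product vanish.

## VI. Conclusions

The product law of Burda, Janik and Waclaw extends to two antisymmetric Gaussian factors with arbitrary profiles when the largest variance is $o(N^{-1/2})$, and this condition cannot be relaxed. At the scale $N^{-1/2}$ an atom can appear at the origin, and at any larger scale it can absorb almost the whole spectrum. The planar diagrams do not detect this transition. It is also absent when no factor is real antisymmetric, so for unequal variances the limiting density can depend on the symmetry of the factors.

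We have not treated products in which antisymmetric factors are mixed with other elliptic matrices, or products of three or more antisymmetric matrices. Nor have we determined the possible limit laws at $s\asymp N^{-1/2}$. For Gaussian factors with arbitrary correlations and $\langle X_\mu X_\mu^\dagger\rangle=\langle X_\mu^\dagger X_\mu\rangle=1$, it is natural to ask whether (1) holds whenever the covariance matrix of the entries has norm $o(N^{-1/2})$. Theorem 1 shows that, for two factors, no weaker bound on that norm can suffice.
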